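# A sharp error bound over all hypercomplex algebras for irreducibly proper, tree-structured systems with multiple packet dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the choice of hypercomplex algebra can improve fusion estimation when the real components of the measurements are lost independently. The systems considered have independent Gaussian noises and satisfy two structural conditions. They are proper with respect to a group that acts irreducibly on each state entry, and each entry is driven by at most one entry of the previous state. For these systems, the mean squared error of every estimator, linear or not, is bounded below by the solution of one reduced smoothing problem that does not depend on the algebra. When the number of packets is an integer multiple of the dimension, explicit Clifford designs approach the bound as the dimension grows. For a scalar hypercomplex state this also holds in steady state, where the limit is finite for every positive arrival probability, however unstable the signal. For a random walk with increment variance $Q$ and $R$ sensors with arrival probability $p\to0$, the limit is asymptotic to $eQ/(4Rp)$, against $Q/(\sqrt R\,p)$ for the optimal linear filter. Counterexamples show that neither structural condition can be dropped.

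## 1. Introduction

When a sensor network loses a packet, the receiver often keeps the last value that arrived. Linear least-mean-squares (LLMS) filters for this mechanism are well established [2]. Hypercomplex processing lowers their cost, because properness lets the filter run in a smaller dimension [3].

Fernández-Alcalá, Jiménez-López, Le Bihan and Cheong Took [1] brought these ideas together for tessarine signals. In their model, the four real components of a tessarine are lost independently. They compare tessarine and quaternion filters, observe that the best algebra depends on the signal, and propose the study of other algebras. This leads to the question considered here: how small can the error be made if both the algebra and the estimator may be chosen?

With component-wise losses, the algebra does more than constrain the filter gains. It determines which directions of the state disappear when a packet is lost, and how these directions are related across sensors and time. The best estimator exploits this geometry. It is the Kalman filter with intermittent observations [4], whose mean error has no known closed recursion in general.

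Most results on that filter concern the critical probability below which its error diverges [4–6]. The usual lower bounds, such as that of [4] or the posterior Cramér–Rao bound [7], are not sharp in general. Large-dimensional limits are known for Riccati recursions with random regressors [8] and for erasures in incoherent bases [9,10]. These describe particular ensembles and do not show that the ensembles are optimal. For memoryless signals, Haikin, Gavish, Mixon and Zamir conjectured that the corresponding limit is optimal among all frames [11], supported by moment inequalities [12]. Signals with memory behave differently: Section 5.3 shows that the analogous statement for filtering is false, even for tight frames.

We show that properness makes it true. For the Gaussian, irreducibly proper, tree-structured systems of Section 3, the contributions are:

1. a lower bound on the filtering and smoothing error of every estimator, in every dimension and every algebra;
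2. explicit designs that approach the bound, for integer redundancies;
3. the corresponding steady-state result for a scalar state, with an exact constant for a random walk at low arrival rates.

The main new step is an inequality between the errors at consecutive times (Lemma A4). It combines properness with a matrix form of Harris's correlation inequality [15].

Section 2 introduces the algebraic setting and Section 3 the model. Section 4 states the results, Section 5 gives examples and counterexamples, and Section 6 discusses their scope. The theorems are proved in Appendices A–C.

### 1.1. Notations

All matrices are real unless stated otherwise. The symbols $\preceq$ and $\prec$ denote the semidefinite order, $\otimes$ is the Kronecker product, and $\star$ is the component-wise product. For a $k\times k$ matrix, $\tau(A)=\operatorname{tr}(A)/k$. Inequalities between vectors hold entry by entry.

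## 2. Definitions and Preliminaries

Properness is invariance under multiplication by the imaginary units. For instance, a tessarine signal is $\mathbb T_1$-proper when multiplication by $\eta$ and by $\eta'$ preserves its real covariance. These maps also permute the real components up to sign, so they preserve the law of equally likely component losses. The following definition keeps these two features.

**Definition 1.** Let $\mathcal G$ be a group of orthogonal $k\times k$ matrices. It is *irreducible* if its only invariant subspaces are $0$ and $\mathbb R^k$. An $m\times k$ matrix $C$ is *$\mathcal G$-proper* if, for each $g\in\mathcal G$, there is a signed permutation matrix $\Pi_g$ with $Cg=\Pi_gC$.

A symmetric matrix that commutes with an irreducible group is a multiple of $I_k$, since its eigenspaces are invariant. In particular, $C^{\mathsf T}C$ is then a multiple of $I_k$, so the rows of $C$ form a tight frame. Likewise, every matrix commuting with the group is a multiple of an orthogonal matrix.

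**Remark 1.** Let $\mathbb A$ be a real associative algebra with an orthonormal basis $e_0=1,\dots,e_{m-1}$ such that the elements $\pm e_\nu$ form a group. The complex numbers, tessarines, quaternions, multicomplex numbers and nondegenerate Clifford algebras are examples. Take for $\mathbb R^k$ a minimal right ideal of $\mathbb A$, and for $\mathcal G$ the right multiplications by $\pm e_\nu$. Then $\mathcal G$ is irreducible, and $x\mapsto hx$ is $\mathcal G$-proper for every sensor gain $h\in\mathbb A$. For quaternions, the ideal is the whole algebra.

A full tessarine state is also covered, by taking the group generated by multiplication by $\eta$, multiplication by $\eta'$, and the conjugation $x\mapsto x^\eta$. This group acts irreducibly on $\mathbb R^4$ by signed permutations.

**Definition 2.** Let $k$ be a power of $2$. Index the coordinates of $\mathbb R^k$ by the field $\mathbb F_k$, with trace $\operatorname{Tr}:\mathbb F_k\to\mathbb F_2$. For $\lambda\in\mathbb F_k$, the *Gold basis* [17] with label $\lambda$ consists of the vectors

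$$\varphi_{\lambda,\beta}(\zeta)=k^{-1/2}(-1)^{\operatorname{Tr}(\lambda\zeta^3+\beta\zeta)},\qquad \beta\in\mathbb F_k .$$

Let $\mathcal G_k$ be the group generated by the translations of $\zeta$ and the sign changes $(-1)^{\operatorname{Tr}(\beta\zeta)}$.

This group spans the algebra of all real $k\times k$ matrices, which is a Clifford algebra with spinor space $\mathbb R^k$. The following properties are classical.

**Proposition 1.** *The group $\mathcal G_k$ is irreducible. Each Gold basis is orthonormal and is permuted up to sign by $\mathcal G_k$. Vectors from different Gold bases have inner product at most $2/\sqrt k$ in modulus.*

*Proof.* A matrix commuting with the sign changes is diagonal. If it also commutes with the translations, it is scalar. This gives irreducibility. Orthonormality is the orthogonality of characters. A translation changes $\operatorname{Tr}(\lambda\zeta^3)$ by an $\mathbb F_2$-affine function, so it permutes each basis up to sign, as do the sign changes.

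If two labels differ by $\lambda\ne0$, the squared inner product is at most

$$k^{-2}\sum_{\omega}\Big|\sum_\zeta(-1)^{\operatorname{Tr}((\lambda\omega+\lambda^2\omega^4)\zeta^2)}\Big|\le 4/k,$$

because $\lambda\omega+\lambda^2\omega^4$ has at most four roots. ∎

## 3. Problem formulation

The state has $n$ entries $x_j(t)\in\mathbb R^k$ and is observed by sensors $i=1,\dots,R$:

$$
\begin{aligned}
x_j(t+1)&=\sum_{l=1}^nF_{jl}(t)x_l(t)+u_j(t),\\
z^{(i)}_j(t)&=C^{(i)}_j(t)x_j(t)+v^{(i)}_j(t),\\
y^{(i)}_j(t)&=\gamma^{(i)}_j(t)\star z^{(i)}_j(t)+\big(\mathbf 1-\gamma^{(i)}_j(t)\big)\star y^{(i)}_j(t-1),
\end{aligned}\tag{1}
$$

for $t\ge1$, with $y_j^{(i)}(0)=0$. Fix a horizon $T$. We call $a=(j,t)$, $t\le T$, a *node*, and $b=(i,j,t)$ a *block* attached to that node. Any block may be omitted. The standing assumptions are:

- The vectors $x_j(1)$, $u_j(t)$ and $v_b$ are independent, centered and Gaussian. Their covariances are $P_jI$, $Q_j(t)I$ and $r_bI$, with positive scalar factors.
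- The $m_b$ components of $\gamma_b$ are Bernoulli variables with parameter $p_b\in(0,1)$. All these variables are independent of each other, of the initial state and of the noises.

**Definition 3.** System (1) is *irreducibly proper* if there is an irreducible group $\mathcal G$ such that:

- every $C_b$ is nonzero and $\mathcal G$-proper;
- $F_{jl}(t)=f_{jl}(t)U_{jl}(t)$, where $f_{jl}(t)$ is real and $U_{jl}(t)$ is orthogonal and normalizes $\mathcal G$.

It is *tree-structured* if, for each $j$ and $t$, at most one $F_{jl}(t)$ is nonzero.

The condition on $F_{jl}(t)$ holds whenever it commutes with $\mathcal G$, as a left multiplication preserving the ideal of Remark 1 does. Scalar states, diagonal dynamics and delay lines are tree-structured.

Each block is described by its arrival probability $p_b$, its redundancy $\mu_b=m_b/k$, and its signal-to-noise ratio $s_b$, defined by $C_b^{\mathsf T}C_b=r_bs_bI_k$. The measurement equation of [1] has $\mu_b=1$.

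We study the least error per real component over all measurable estimators:

$$d_a=\frac1k\min_{\hat x}E\,\big\|x_a-\hat x\big(y(1),\dots,y(T)\big)\big\|^2 .\tag{2}$$

It is a filtering error for $t=T$ and a smoothing error for $t<T$.

**Remark 2.** Since $r_b>0$, a received component differs almost surely from the value held before it. The observations therefore reveal the arrival pattern, and the minimum in (2) is attained by the Kalman smoother conditioned on that pattern.

The *reduced model* is the real $n$-dimensional system with coefficients $f_{jl}(t)$ and variances $P_j$ and $Q_j(t)$. Let $\Lambda\succ0$ be the inverse covariance matrix of its trajectory, indexed by the nodes. In the tree-structured case, the nonzero off-diagonal entries of $\Lambda$ form a forest.

## 4. Optimal fusion estimation over all algebras

For $d\ge0$, define the *effective information* of block $b$ by

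$$w_b(d)=\frac{2s_bp_b\mu_b}{\mu_b+s_bd+\sqrt{(\mu_b+s_bd)^2-4s_bp_b\mu_bd}} .\tag{3}$$

Equivalently, $\ell=d\,w_b(d)$ is the unique solution in $[0,p_b\mu_b)$ of

$$s_bd=\ell+\frac{(1-p_b)\mu_b\ell}{p_b\mu_b-\ell},\qquad\text{and then}\qquad w_b(d)=s_b\,\frac{p_b\mu_b-\ell}{\mu_b-\ell}.\tag{4}$$

Thus $w_b$ decreases strictly from $p_bs_b$ to $0$, while $d\,w_b(d)$ increases strictly from $0$ to $p_b\mu_b$.

Let $W_a$ be the sum of the functions $w_b$ over the blocks attached to $a$. For a vector $d$ indexed by the nodes, put $W(d)=\operatorname{diag}(W_a(d_a))$ and

$$\mathcal I(d)_a=\big[(\Lambda+W(d))^{-1}\big]_{aa}.\tag{5}$$

One evaluation of $\mathcal I$ is one Kalman smoothing pass on the reduced model. By Lemma A1, $\mathcal I$ has a unique positive fixed point $d^*$, and its iterates from $0$ increase to $d^*$. The equation $d^*=\mathcal I(d^*)$ has the form of the coherent potential approximation for disordered media [13]. The main result is that it gives an exact one-sided bound.

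**Theorem 1.** *Let system (1) be irreducibly proper and tree-structured. Then, for every dimension $k$, horizon $T$ and node $a$,*

$$d_a\ \ge\ d^*_a .$$

*The inequality is strict if at least two blocks are attached to the tree containing $a$.*

**Theorem 2.** *Fix a reduced model, not necessarily tree-structured, a horizon $T$, and block parameters with integer $\mu_b$. Let $k\ge\sum_b\mu_b$ be a power of $2$, and take $F_{jl}(t)=f_{jl}(t)I_k$. Let the rows of $C_b$ be $\mu_b$ Gold bases multiplied by $(r_bs_b/\mu_b)^{1/2}$, with no label used twice in the system. This system is irreducibly proper, and $d_a\to d_a^*$ at every node as $k\to\infty$.*

For a tree-structured reduced model with integer redundancies, $d^*_a$ is therefore the infimum of the error over all irreducibly proper realizations and all estimators. One sequence of designs approaches the infimum at all nodes at once. If the tree carries at least two blocks, no finite-dimensional realization attains it.

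**Theorem 3.** *Let $n=1$, and let $|f|$, $Q$ and the sensor parameters $(s_i,p_i,\mu_i)$ be constant in time. Write $d(T)$ and $d^*(T)$ for the values at the last node of horizon $T$.*

1. *The sequence $d^*(T)$ has a finite limit $d^*_\infty$, independent of the initial variance.*
2. *Every irreducibly proper system with these parameters satisfies $\liminf_T d(T)\ge d^*_\infty$.*
3. *If the $\mu_i$ are integers, then for each $\varepsilon>0$ some design with periodically repeated Gold bases satisfies $\limsup_Td(T)\le d^*_\infty+\varepsilon$.*
4. *If $|f|=1$, $\mu_i=1$ and $p_i=p$, with the $s_i$ fixed, then*

$$\lim_{p\to0}\ p\,d_\infty^*=\frac e4\cdot\frac QR .$$

**Remark 3.** In a fixed system, all packets of one time step are lost with probability $\pi=\prod_i(1-p_i)^{m_i}$. Hence $d(T)\ge\pi(f^2d(T-1)+Q)$, and the error diverges if $f^2\pi\ge1$. By Theorem 3, the infimum over algebras has no such threshold.

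**Remark 4.** Under the assumptions of Theorem 1, every iterate of $\mathcal I$ from $0$ is a lower bound. The first replaces the information of each block by its mean $p_bs_b$, and is the posterior Cramér–Rao bound.

**Remark 5.** For the designs of Theorem 2, the optimal estimate can be computed without $k\times k$ covariance matrices. Replace the missing components by their current estimates, run the loss-free smoother, and repeat. Let $S$ be the diagonal matrix of the sums of $s_b$ at each node. The iteration matrix has spectral radius at most that of $(\Lambda+S)^{-1}S$, which is below $1$ and depends on neither $k$ nor the arrival pattern. A pass uses $k$ reduced smoothers with common gains, and two fast Walsh–Hadamard transforms per basis.

## 5. Numerical Examples

All values in this section are obtained analytically.

### 5.1. Example 1: Two time steps

Take $n=1$, $T=2$, $|f|=Q=1$, initial variance $P$, and one sensor with $\rho=p\mu<1$. Let $\Sigma=(\Lambda+W(d^*))^{-1}$ and $\ell_t=d_t^*w(d_t^*)$. Inverting this $2\times2$ matrix, with $f=1$, gives

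$$(1+P^{-1})d_1^*+\ell_1=d_2^*+\ell_2=1+\Sigma_{12},\qquad \Sigma_{12}(1+\Sigma_{12})=d_1^*d_2^*.$$

As $r\to0$, both variances stay away from zero, so $\ell_t\to\rho$. The limiting bound is the positive root of

$$\frac{(d_2^*)^2}{P+1}+(2\rho-1)d_2^*=\rho(1-\rho).\tag{6}$$

Now take a tessarine state with $z=x+v$, $P=1$, $p=1/2$ and $r\to0$. Let the transition be multiplication by a tessarine with orthogonal matrix $U$. Given the losses, the total filtering error is the number of components lost at time 2 plus $\sum\lambda/(2-\lambda)$. Here $\lambda$ runs over the squared singular values of the submatrix of $U$ formed by the rows lost at time 2 and the columns lost at time 1. Averaging gives Table 1. Each multiplier in the table normalizes the tessarine group of Remark 1.

**Table 1.** Least filtering error per component.

| Transition | Error |
|---|---|
| $1$ | $3/4=0.7500$ |
| $(1+\eta)/\sqrt2$ | $35/48\approx0.7292$ |
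| $(1+\eta+\eta'-\eta'')/2$ | $3219/4480\approx0.7185$ |
| Bound (6), for all algebras | $1/\sqrt2\approx0.7071$ |

### 5.2. Example 2: A random walk

Let $x(t+1)=x(t)+u(t)$ and $z^{(i)}=x+v^{(i)}$, with a common arrival probability $p$. Component by component,

$$\frac{y^{(i)}(t)-(1-p)y^{(i)}(t-1)}p=z^{(i)}(t)+\frac{\gamma^{(i)}(t)-p}{p}\,\big(z^{(i)}(t)-y^{(i)}(t-1)\big).$$

The last term is white, uncorrelated across sensors, and uncorrelated with the state and the sensor noises. Its variance tends to $(1-p)(Q/p+2r_i)/p$. The LLMS filter of [1] is therefore a Kalman filter with fused noise variance $N\sim Q/(Rp^2)$ as $p\to0$. Its steady-state error solves $d(d+Q)=QN$.

For the best nonlinear filter on the same observations, the error of a component is $Q$ times the age of its last received value, up to a bounded term. Theorem 3 supplies the last row of Table 2.

**Table 2.** Steady-state error per component as $p\to0$.

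| Processing | Asymptotic error |
|---|---|
| LLMS filter, one common basis | $Q/(\sqrt R\,p)$ |
| Best estimator, one common basis | $Q/(Rp)$ |
| Best estimator, infimum over irreducibly proper designs | $(e/4)\,Q/(Rp)$ |

### 5.3. Example 3: Neither condition can be dropped

*Properness.* In Example 1, take $F=I_k$, $P=24$, $p=0.1$ and $\mu=6$. By (6), $d_2^*\to1$ as $r\to0$.

Split the coordinates into two halves. At time 1, measure the first half with a tight frame of $11k/2$ vectors, any $k/2$ of which are independent. Measure the second half with an orthonormal basis, and scale so that $C^{\mathsf T}C=I_k$. At time 2, exchange the halves.

With probability tending to one as $k\to\infty$, at least $k/2$ vectors of the large frame arrive at both times. As $r\to0$, the receiver then knows the first half of $x(1)$ and the second half of $x(2)$, so its error is at most $1/2$. On the remaining event the error is at most $25$. Thus $d_2<0.6<d_2^*$ for large $k$ and small $r$, although both sensor matrices are tight frames.

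*Tree structure.* Let

$$x_1(2)=x_1(1)+x_2(1)+u_1,\qquad x_2(2)=x_1(1)+u_2,$$

with $P_2=\sigma^2$ and all other variances equal to one. Measure only $x_2(1)$ and $x_1(2)$, with $s=\mu=1$ and $p<1/2$.

For $k=1$, both measurements arrive with probability $p^2$, and their difference then estimates $x_1(1)$ with error $3/4$. The filtering error of $x_2(2)$ is therefore at most $2-p^2/4$.

At the fixed point, $\Sigma=(\Lambda+W(d^*))^{-1}$ satisfies $\operatorname{tr}(\Lambda\Sigma)=4-\operatorname{tr}(W(d^*)\Sigma)>4-2p$. The left side is the sum of the ratios of posterior to prior variance of $x_1(1)$, $x_2(1)$, $u_1$ and $u_2$, each at most one. So the posterior variance of $x_2(1)$ exceeds $(1-2p)\sigma^2$. As $\sigma\to\infty$, that of $x_1(2)$ also diverges, and its effective information tends to zero. Hence $d^*$ tends to $2$ at the node of $x_2(2)$, and the bound fails for large $\sigma$.

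## 6. Discussion

For irreducibly proper, tree-structured Gaussian systems, one reduced equation bounds the error in all algebras. With integer redundancies, it gives the exact infimum. The best designs keep the components sent by different sensors, and at different times, nearly orthogonal to one another.

The assumptions are narrower than those of [1] in several respects. We do not treat correlated state and sensor noises, or tessarine signals whose two complex modes have different statistics. For general transition matrices, Theorem 2 still gives the limiting error of the Gold designs, but Section 5.3 shows that a common basis can do better. That section also shows a cost of properness: an improper schedule can beat every irreducibly proper design with the same parameters. The optimum without these restrictions remains open.

## Appendix A. Proof of Theorem 1

We start with the fixed point. The argument is the usual one for standard interference functions [16].

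**Lemma A1.** *For every $\Lambda\succ0$, the map $\mathcal I$ has a unique positive fixed point $d^*$, and its iterates from $0$ increase to $d^*$. Every positive vector $d$ with $d\ge\mathcal I(d)$ satisfies $d\ge d^*$.*

*Proof.* The map is continuous, positive, nondecreasing, and bounded by the diagonal of $\Lambda^{-1}$. Its iterates from $0$ therefore increase to a fixed point $d^*$.

For $0<\theta<1$, we have $W(\theta d^*)\preceq W(d^*)/\theta$ and $\Lambda\prec\Lambda/\theta$. Hence $\mathcal I(\theta d^*)>\theta d^*$ in every entry. If $d\ge\mathcal I(d)$ and $\theta=\min_ad_a/d_a^*<1$, then $d\ge\mathcal I(\theta d^*)>\theta d^*$, which contradicts the choice of $\theta$. The same argument compares any two positive fixed points and gives uniqueness. ∎

Next we remove the rotations from the dynamics. Put $O_a=I_k$ at each root of the forest. If $a$ is driven by $a'$ through $fU$, put $O_a=UO_{a'}$. The variables $O_a^{\mathsf T}x_a$ have inverse covariance $\Lambda\otimes I_k$. Their sensor matrices $C_bO_a$ are $\mathcal G$-proper, because $O_a$ normalizes $\mathcal G$. The errors (2) are unchanged, so we may assume that all $U_{jl}(t)=I_k$.

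Let $J_b=r_b^{-1}C_b^{\mathsf T}\operatorname{diag}(\gamma_b)C_b$. Let $J$ be block diagonal, with the sum of the attached $J_b$ at each node. By Remark 2,

$$X=(\Lambda\otimes I_k+J)^{-1},\qquad d_a=E\,\tau(X_{aa}).$$

For a block $b$ attached to $a$, and for neighbors $a\sim a'$ in the forest, define

$$\ell_b=E\,\tau(J_bX_{aa}),\qquad e_{aa'}=-\Lambda_{aa'}\,E\,\tau(X_{aa'}).$$

The diagonal blocks of $(\Lambda\otimes I_k+J)X=I$ give

$$\Lambda_{aa}d_a+\sum_{b\text{ at }a}\ell_b=1+\sum_{a'\sim a}e_{aa'} .\tag{A1}$$

We shall bound $\ell_b$ from above and $e_{aa'}$ from below. The first bound is a leave-one-out argument, of the kind used for least squares in [14].

**Lemma A2.** *If $b$ is attached to $a$, then $\ell_b\le d_aw_b(d_a)$. The inequality is strict if another block is attached to the same tree.*

*Proof.* Drop the index $b$. Let $c_\alpha^{\mathsf T}$ be the rows of $C/\sqrt r$, so that $\sum_\alpha c_\alpha c_\alpha^{\mathsf T}=sI_k$. Let $\nu_\alpha$ be the value of $c_\alpha^{\mathsf T}X_{aa}c_\alpha$ when $\gamma_\alpha$ is set to zero. It is independent of $\gamma_\alpha$. By the Sherman–Morrison formula, the value for $\gamma_\alpha=1$ is $\nu_\alpha/(1+\nu_\alpha)$. Therefore

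$$k\ell=p\sum_\alpha E\frac{\nu_\alpha}{1+\nu_\alpha},\qquad ksd_a=k\ell+(1-p)\sum_\alpha E\nu_\alpha .$$

The mean of $\nu_\alpha/(1+\nu_\alpha)$ over rows and arrivals is $\ell/(p\mu)<1$. By Jensen's inequality, the mean of $\nu_\alpha$ is at least $\ell/(p\mu-\ell)$. Thus

$$sd_a\ge\ell+\frac{(1-p)\mu\ell}{p\mu-\ell},$$

and comparison with (4) proves the inequality.

Suppose another block is attached to the same tree. All entries of $\Lambda^{-1}$ within a tree are nonzero. Receiving that whole block, instead of receiving nothing, therefore lowers $\nu_\alpha$ for every nonzero row. So $\nu_\alpha$ is not constant, and Jensen's inequality is strict. ∎

The next lemma is Harris's inequality [15] for traces, with the usual proof.

**Lemma A3.** *Let $G$ and $H$ be symmetric matrix functions of finitely many independent Bernoulli variables. If both are nonincreasing in each variable for the order $\preceq$, then $E\,\tau(GH)\ge\tau(EG\;EH)$.*

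*Proof.* For one variable, the difference of the two sides is

$$p(1-p)\,\tau\big[(G(0)-G(1))(H(0)-H(1))\big]\ge0 .$$

Averaging over one variable preserves monotonicity in the others, so the general case follows by induction. ∎

**Lemma A4.** *For neighbors $a\sim a'$, we have $e_{aa'}>0$ and*

$$e_{aa'}(1+e_{aa'})\ \ge\ \Lambda_{aa'}^2\,d_ad_{a'} .$$

*Proof.* Write $\lambda=\Lambda_{aa'}$ and $e=e_{aa'}$. Deleting the edge divides its tree into two parts. Eliminating all other nodes by Schur complements gives

$$\begin{bmatrix}X_{aa}&X_{aa'}\\X_{a'a}&X_{a'a'}\end{bmatrix}=\begin{bmatrix}A&\lambda I_k\\\lambda I_k&B\end{bmatrix}^{-1}.$$

The matrix $A$ depends only on the arrivals in the part containing $a$, and $B$ only on those in the other part. They are therefore independent. Both are nondecreasing in the arrivals, since Schur complements preserve $\preceq$.

Put $K=\lambda^2B^{-1}$ and $Y=(A-K)^{-1}$. Both are positive definite. Block inversion yields

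$$d_a=E\,\tau(Y),\qquad e=E\,\tau(YK)>0,\qquad \lambda^2d_{a'}=E\,\tau(K+KYK).$$

Set $\kappa=e/d_a$ and $D=K-\kappa I_k$. Then $E\,\tau(YD)=0$, and consequently

$$\lambda^2d_{a'}=\kappa+\kappa^2d_a+E\,\tau(D+DYD).\tag{A2}$$

Since $\kappa+\kappa^2d_a=e(1+e)/d_a$, it remains to show that the last term of (A2) is nonpositive.

When every packet is lost, $A$ and $K$ are scalar matrices $A_0I_k$ and $K_0I_k$, with $A_0>K_0$. In general $A\succeq A_0I_k$ and $K\preceq K_0I_k$, so $\kappa\le K_0$. Hence $G=(A-\kappa I_k)^{-1}$ is positive definite and nonincreasing in the arrivals.

We now use properness. Conjugating every $J_b$ by an element of $\mathcal G$ only permutes the arrival indicators within each block. The law of $A$ is therefore invariant under conjugation by $\mathcal G$. Irreducibility gives $EG=gI_k$ for some number $g>0$.

The resolvent identity $Y-G=GDY$ implies

$$\tau(YD)-\tau(GD)=\tau(G\cdot DYD).$$

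The expectation of the left side is $-g\,E\,\tau(D)$, because $G$ and $D$ are independent. For the right side, condition on $B$. Then $D$ is fixed, and both $G$ and $DYD$ are nonincreasing in the arrivals that determine $A$. Lemma A3 gives

$$-g\,E\,\tau(D)\ \ge\ g\,E\,\tau(DYD),$$

as required. ∎

We can now complete the proof. For each edge, define $\epsilon_{aa'}>0$ by

$$\epsilon_{aa'}(1+\epsilon_{aa'})=\Lambda_{aa'}^2d_ad_{a'} .$$

By Lemma A4, $\epsilon_{aa'}\le e_{aa'}$. Consider the scalar Gaussian Markov field on the forest with variances $d_a$ and edge correlations

$$\varrho_{aa'}=-\operatorname{sign}(\Lambda_{aa'})\sqrt{\epsilon_{aa'}/(1+\epsilon_{aa'})}\in(-1,1).$$

Factoring its density from the roots outward shows that its inverse covariance $\Omega\succ0$ is supported on the diagonal and the edges, with

$$\Omega_{aa'}=\frac{-\varrho_{aa'}}{(1-\varrho_{aa'}^2)\sqrt{d_ad_{a'}}}=\Lambda_{aa'},\qquad \Omega_{aa}=\frac{1+\sum_{a'\sim a}\epsilon_{aa'}}{d_a}.$$

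By (A1) and Lemma A2, $\Omega_{aa}\le\Lambda_{aa}+W_a(d_a)$. Thus $\Omega\preceq\Lambda+W(d)$, and

$$d_a=(\Omega^{-1})_{aa}\ge\mathcal I(d)_a .$$

Lemma A1 gives $d\ge d^*$.

If a tree carries two blocks, Lemma A2 makes one of its diagonal inequalities strict. The entries of $\Omega^{-1}$ within that tree are nonzero. The Sherman–Morrison formula then gives $d_a>\mathcal I(d)_a\ge d_a^*$ at each of its nodes. ∎

## Appendix B. Proof of Theorem 2

Properness follows from Proposition 1. For the limit we use a moment count, as in the study of incoherent bases [10,11].

By (4), a block with parameters $(s,p,\mu)$ has the same effective information as $\mu$ blocks with parameters $(s/\mu,p,1)$. We may therefore assume that each block is one Gold basis. Below, constants do not depend on $k$.

Let $\Sigma=(\Lambda+W(d^*))^{-1}$ and $X^*=\Sigma\otimes I_k$. Consider a row $\alpha$ of a block $b$ attached to $a$. Let $\psi_\alpha$ be its unit Gold vector, placed at node $a$ of the trajectory space. Put

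$$\delta_\alpha=d_a^*,\qquad w_\alpha=w_b(d_a^*),\qquad \Delta_\alpha=\gamma_\alpha s_b-w_\alpha,\qquad \xi_\alpha=\frac{\Delta_\alpha}{1+\delta_\alpha\Delta_\alpha}.$$

The denominator is positive, since $\delta_\alpha w_\alpha<p_b<1$. The $\xi_\alpha$ are independent and take values in a fixed finite set of nonzero numbers. They are also centered: the equation $E\xi_\alpha=0$ rearranges to

$$w_\alpha(1-\delta_\alpha w_\alpha)=s_b(p_b-\delta_\alpha w_\alpha),$$

which is (4).

For complex $\theta$, define

$$\Delta_\alpha(\theta)=\frac{\theta\xi_\alpha}{1-\theta\delta_\alpha\xi_\alpha},\qquad X(\theta)=\Big(\Lambda\otimes I_k+\sum_\alpha\big(w_\alpha+\Delta_\alpha(\theta)\big)\psi_\alpha\psi_\alpha^{\mathsf T}\Big)^{-1}.$$

Then $X(0)=X^*$, and $X(1)$ is the true conditional error covariance.

For $0\le\theta\le1$, the number $\Delta_\alpha(\theta)$ lies between $0$ and $\Delta_\alpha$, so $X(\theta)^{-1}\succeq\Lambda\otimes I_k$. The vectors within a block are orthonormal, and the number of blocks is fixed. A Neumann series therefore shows that $X(\theta)$ is analytic, with norm at most $2\|\Lambda^{-1}\|$, on a connected complex neighborhood of $[0,1]$ that does not depend on $k$.

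Let $\Psi$ have columns $\psi_\alpha$, and put

$$\Xi=\operatorname{diag}(\xi_\alpha),\qquad B=\Psi^{\mathsf T}X^*\Psi-\operatorname{diag}(\delta_\alpha).$$

The diagonal of $B$ is zero. By Proposition 1, all its entries are $O(k^{-1/2})$. Since $\Delta_\alpha(\theta)^{-1}+\delta_\alpha=(\theta\xi_\alpha)^{-1}$, the Woodbury identity gives, near $\theta=0$,

$$X(\theta)=X^*-\theta X^*\Psi\,\Xi(I+\theta B\Xi)^{-1}\Psi^{\mathsf T}X^* .$$

Fix a node $a$, and put $\phi_k(\theta)=E\,\tau(X(\theta)_{aa})-d_a^*$. For $j\ge1$, the $j$th Taylor coefficient of $\phi_k$ at zero is

$$\frac{(-1)^j}{k}\sum_{\alpha_1,\dots,\alpha_j}H_{\alpha_j\alpha_1}B_{\alpha_1\alpha_2}\cdots B_{\alpha_{j-1}\alpha_j}\,E[\xi_{\alpha_1}\cdots\xi_{\alpha_j}],$$

where $H$ is deterministic and has bounded entries. A term vanishes unless each of its indices occurs at least twice. There are $O(k^{j/2})$ such tuples, and each contributes $O(k^{-(j-1)/2})$ to the sum. Each coefficient is therefore $O(k^{-1/2})$.

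The functions $\phi_k$ are uniformly bounded, vanish at zero, and have Taylor coefficients tending to zero. By Montel's theorem and the identity theorem, $\phi_k(1)\to0$. ∎

## Appendix C. Proof of Theorem 3

We may take $f\ge0$ in the reduced model. Write $w=\sum_iw_i$ and $h(d)=d\,w(d)$. The function $h$ increases strictly to $\rho=\sum_ip_i\mu_i$.

**Part 1.** Let $\Sigma=(\Lambda+W(d^*))^{-1}$ at horizon $T$. We first bound $d_t^*$ uniformly in $t$ and $T$. This is immediate if $f=0$, so let $f>0$ and fix an integer $L>1/\rho$.

Let $\chi$ be a centered Gaussian vector with covariance $\Sigma$. Since $\Sigma\preceq\Lambda^{-1}$, we have $\operatorname{Var}(\chi_{t+1}-f\chi_t)\le Q$. Suppose that $d^*_{t_0}\to\infty$ along a sequence of pairs $(t_0,T)$, so that $T\to\infty$. Take a window of $L$ consecutive times containing $t_0$. On this window, $\chi_t-f^{t-t_0}\chi_{t_0}$ has bounded variance. So all variances in the window tend to infinity and all correlations tend to one.

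The corresponding principal submatrix of $W(d^*)^{1/2}\Sigma W(d^*)^{1/2}$ therefore tends to $\rho\mathbf 1\mathbf 1^{\mathsf T}$, whose norm is $L\rho>1$. This is impossible, because the full matrix is at most $I$. Also $d_t^*\ge1/(\Lambda_{tt}+w(0))$. Hence all $d_t^*$ lie in a compact subset of $(0,\infty)$.

Shift time so that the last node is $0$. Along subsequences, the fixed points converge entrywise to a sequence $(\hat d_t)_{t\le0}$. The matrices $\Lambda+W(d^*)$ are tridiagonal, with spectra in one compact subset of $(0,\infty)$. Their inverses are thus approximated uniformly by the same polynomials, and we may pass to the limit:

$$\hat d_t=\big[(\Lambda_\infty+W(\hat d))^{-1}\big]_{tt},\qquad t\le0.\tag{A3}$$

Here $\Lambda_\infty$ is the operator on $\ell^2$ with quadratic form $\sum_{t\le0}(\chi_t-f\chi_{t-1})^2/Q$. It does not involve the initial variance.

Equation (A3) has at most one solution bounded above and away from zero. Indeed, suppose two such solutions satisfy $\theta=\inf_t\hat d_t/\hat d'_t<1$. By compactness, there is $\kappa\in[\theta,1)$ with $h(\theta\hat d'_t)\le\kappa h(\hat d'_t)$ for all $t$. Then

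$$\Lambda_\infty+W(\hat d)\preceq(\kappa/\theta)\big(\Lambda_\infty+W(\hat d')\big).$$

This gives $\hat d\ge(\theta/\kappa)\hat d'$, a contradiction. So $d^*(T)$ converges to $d_\infty^*=\hat d_0$.

**Part 2.** This follows from Part 1 and Theorem 1.

**Part 3.** Put $\bar P=2\big(f^2(d_\infty^*+\varepsilon)+Q\big)$. By Part 1, choose $L$ such that the bound at horizon $L$, with initial variance $\bar P$, is below $d_\infty^*+\varepsilon/2$. Assign distinct Gold bases to the sensors over $L$ steps, and repeat the assignment with period $L$.

Every window of $L$ steps uses distinct bases, and there are only $L$ different windows. By Theorem 2, we can choose $k$ so that each window, started from covariance $\bar PI_k$, ends with mean error at most $d_\infty^*+\varepsilon$.

By properness, the mean prediction covariance at time $t$ is $P(t)I_k$, with $P(t+1)=f^2d(t)+Q$. The prediction covariance at the start of a window is independent of the arrivals in that window. For fixed arrivals, the final error is a nonnegative, nondecreasing, concave function of that covariance, since it is the minimum over linear estimators of nondecreasing affine functions. Jensen's inequality gives

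$$d(t)\le\max\{1,\,P(t-L+1)/\bar P\}\,(d_\infty^*+\varepsilon).$$

It follows that $P(t+1)\le\frac12\max\{\bar P,P(t-L+1)\}$. Eventually $P(t)\le\bar P$ for all $t$, and then $d(t)\le d_\infty^*+\varepsilon$.

**Part 4.** Rescale so that $Q=1$, and note that $\rho=Rp$. Put $w_t=w(\hat d_t)$. Taking Schur complements over the past and the future in (A3) gives $1/\hat d_t=\alpha_t+\beta_t$, where $\alpha_t,\beta_t$ are bounded and nonnegative, and

$$\alpha_t=\frac{\alpha_{t-1}}{1+\alpha_{t-1}}+w_t,\qquad \beta_{t-1}=\frac{\beta_t+w_t}{1+\beta_t+w_t},\qquad\beta_0=0 .\tag{A4}$$

Let $\overline w$ and $\underline w>0$ be the supremum and infimum of $w_t$. For small $p$ we have $\overline w\le1$. Taking suprema and infima in (A4) yields

$$\sqrt{\underline w}\le\alpha_t\le2\sqrt{\overline w},\qquad\beta_t\le\sqrt{\overline w}.$$

Since $w_t\le\rho(\alpha_t+\beta_t)$, we obtain $\overline w\le9\rho^2$ and $\hat d_t\ge1/(9\rho)$. By (4), $p-d\,w_i(d)\le p/(s_id)$. Hence, uniformly in $t$,

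$$w_t=(1+o(1))\,\rho\,(\alpha_t+\beta_t).$$

For small $p$, this gives $\underline w\ge(\rho/2)\sqrt{\underline w}$, so $\alpha_t\ge\rho/2$.

Interpolate $\alpha_t/\rho$ and $\beta_t/\rho$ linearly on the time scale $\rho t$. By (A4) and the Arzelà–Ascoli theorem, subsequences converge locally uniformly on $(-\infty,0]$ to bounded solutions of

$$A'=A+B-A^2,\qquad B'=B^2-A-B,\qquad B(0)=0,$$

with $A\ge1/2$ and $B\ge0$. For $Z=(A+B)^{-1/2}$, these equations give

$$Z'=\tfrac12(A-B)Z,\qquad Z''=\frac1Z-\frac1{4Z^3}.$$

Since $Z''$ has the sign of $Z-\frac12$, the function $(Z-\frac12)^2$ is convex. It is also bounded, so $Z$ has a limit at $-\infty$. That limit must be $\frac12$, since otherwise $Z''$ would stay away from zero. The quantity

$$(Z')^2-\log Z^2-\frac1{4Z^2}$$

is constant. Thus $(Z')^2$ has a limit at $-\infty$, which must be zero, and the constant equals $\log4-1$.

At time $0$ we have $B=0$, so $Z'=1/(2Z)$. Therefore $Z(0)^2=e/4$. Since $Z(0)^2$ is the limit of $\rho\,d_\infty^*$ along the subsequence, the result follows. ∎
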